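# How much does the dependence structure of a Markov chain reveal about its marginal distribution?

Claude

*Autonomous unpublished manuscript*

We ask whether knowing the copula of a stationary real-valued Markov chain helps in nonparametric inference on its marginal distribution. The chain is compared with an independent sample arranged in the rank order of an independent copy of the chain. If a Fisher information of the copula is finite, the two are mutually contiguous and their Kullback–Leibler divergence is bounded uniformly in the sample size. For reversible chains they are otherwise asymptotically singular. Contiguity transfers minimax results from independent data for arbitrary function classes and losses, and a local version covers discretely observed scalar diffusions. For copulas of Hellinger smoothness $\gamma<1$ the divergence is at most $n^{(1-\gamma)/(1+\gamma)}$ up to logarithms, and this exponent is sharp. Pinsker's bound for densities of smoothness $\beta$ remains exact whenever $\gamma>\beta/(\beta+1)$. For every smaller $\gamma$ there is a copula under which even the classical rate can be beaten.

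*Keywords:* contiguity; copula; density estimation; diffusion processes; exact asymptotics; logarithmic Sobolev inequality; minimax risk; ranks

## 1. Introduction

This paper concerns nonparametric inference on the marginal distribution of a stationary Markov chain, such as a diffusion sampled at equidistant times. The usual estimators were designed for independent and identically distributed (i.i.d.) data and ignore the time order. A statistician who knows the dependence mechanism might hope to do better. We want to determine when this is possible.

Butucea and Neumann (2005) gave the question a precise form. They fixed the copula of a particular diffusion and let the marginal density vary. They then proved that two i.i.d. efficiency bounds remain exact, one for Sobolev classes with $L_2$-loss and one for Hölder classes with $L_\infty$-loss. They contrasted this with the $\sqrt n$-consistent density estimators of Saavedra and Cao (1999) for moving averages. Their proofs follow the two classical least favourable constructions, and leave open whether the coincidence is a general law and which property of the dependence is responsible for it.

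We approach both points through the ranks, whose law does not involve the marginal distribution. If the order statistics were independent of the ranks and distributed as in the i.i.d. case, the chain would be exactly as informative as an i.i.d. sample. Let $K_n$ be the Kullback–Leibler divergence from this ideal situation. It depends on the copula alone, so a bound on it applies to all statistical problems at once.

Our first result is that $K_n$ is bounded if a Fisher information $J$ of the copula is finite. The entire time-ordered sample is then mutually contiguous to a rearranged i.i.d. sample. For reversible chains, $J<\infty$ is also necessary. As a consequence, when $J<\infty$, any problem about the marginal distribution can be solved with probability tending to one from the chain if and only if it can be so solved from i.i.d. data. No smoothness of the marginal is needed. A local version, in which the tails of the marginal are held fixed, applies to all geometrically mixing non-degenerate scalar diffusions with locally Hölder coefficients.

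Our second result locates the limit of this principle. For copulas with Hellinger smoothness $\gamma\in(0,1)$, the divergence $K_n$ grows at most like $n^{(1-\gamma)/(1+\gamma)}$, up to logarithms. Pinsker's constant survives as long as this is small compared with the effective dimension $n^{1/(2\beta+1)}$, that is, for

$$\gamma>\frac{\beta}{\beta+1}.$$

Neither the exponent nor the threshold can be improved. For every $\gamma$ we give a geometrically mixing chain from which an arbitrary continuous marginal distribution function can be estimated at the rate $n^{-1/(1+\gamma)}$, up to logarithms. For $\gamma=1/2$ the copula density takes only two values and the rate is $n^{-2/3}$.

Section 2 reviews related work. Section 3 contains the comparison with i.i.d. data and the resulting lower bounds, and Section 4 the upper bounds. The proofs, followed by two auxiliary lemmas under mixing, are in Section 5.

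## 2. Overview of earlier results

Exact minimax constants go back to Pinsker (1980) for $L_2$-loss and Korostelev (1993) for $L_\infty$-loss. The versions for i.i.d. density estimation are due to Efromovich and Pinsker (1983) and Korostelev and Nussbaum (1999). Their extension by Butucea and Neumann (2005) is the closest predecessor of this paper, and we adopt its model.

Asymptotic equivalence of experiments allows many results to be transferred simultaneously. It was established for density estimation by Nussbaum (1996), for autoregression by Grama and Neumann (2006), and for diffusions observed continuously or at high frequency by Dalalyan and Reiß (2006) and Genon-Catalot and Larédo (2014). These theorems require smoothness of the unknown function and do not cover diffusions at a fixed sampling interval.

Neumann (1998) coupled the unordered values of a weakly dependent sample with an i.i.d. sample. Han and Niles-Weed (2024) bounded divergences between randomly permuted independent variables and i.i.d. ones. Such comparisons of unordered samples do not by themselves give lower bounds in our model, since an estimator may use the time order.

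Copulas of Markov chains were studied by Darsow *et al.* (1992). For regular parametric copulas, Chen and Fan (2006) and Chen *et al.* (2009) developed $\sqrt n$-consistent and efficient estimation of smooth functionals, and Bu *et al.* (2021) treated copulas generated by diffusions. Hoff *et al.* (2014) analysed the information that ranks carry about a Gaussian copula. The rearrangement we use is known as a simulation device from Iman and Conover (1982).

That singularities of a density can accelerate estimation is classical in parametric models (Ibragimov and Hasminskii 1981). It is also known in boundary regression (Hall and Van Keilegom 2009; Jirak *et al.* 2014). Our fast estimator borrows the idea of fitting support constraints from that literature.

## 3. Asymptotic lower bounds for a known copula

Let $(U_i)$ be a stationary Markov chain with uniform marginals on $(0,1)$, and let $(U_1,U_2)$ have the known density $c$. We observe

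$$X_i=F^{-1}(U_i),\qquad i=1,\dots,n,$$

where $F$ is an unknown continuous distribution function. Let $\mathsf P$ be the transition operator on the space $L_2^0$ of centred functions in $L_2(0,1)$, and let $\beta(k)$ be the coefficients of absolute regularity. The letter $C$ denotes positive constants that do not depend on $n$ or $F$. The following condition is in force throughout.

**Assumption 3.1.** *We have $\rho:=\|\mathsf P\|<1$ and $\beta(k)\le Ce^{-k/C}$.*

For reversible chains the two requirements are equivalent; see Roberts and Tweedie (2001).

Let $P_n$ be the law of $U=(U_1,\dots,U_n)$ and $R=(R_1,\dots,R_n)$ the vector of its ranks. Let $Z_{(1)}<\dots<Z_{(n)}$ be uniform order statistics independent of $U$. Define

$$Q_n=\text{law of }(Z_{(R_1)},\dots,Z_{(R_n)}),\qquad K_n=\mathrm{KL}(P_n\,\|\,Q_n).$$

The image of $Q_n$ under $F^{-1}$ is exactly as informative about $F$ as an i.i.d. sample, because each arises from the other by a random permutation whose law does not depend on $F$.

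We also need local versions. For an open interval $I\subseteq(0,1)$, replace those $U_i$ that lie in $I$ by equally many independent uniform variables on $I$, arranged in the same relative order. Call the resulting law $Q_n^I$. Doing this separately in every cell of a partition $\pi$ of $I$ into intervals gives $Q_n^\pi$.

### 3.1. Decoupling of ranks and order statistics

For $I=(a,a')$ define $e_I(u)\in L_2^0$ by

$$e_I(u)(t)=1_I(u)1_I(t)\Big(1\{t<u\}-\frac{u-a}{a'-a}\Big).$$

Suppose that a version of $\sqrt c$ is, off the diagonal, locally absolutely continuous in $u\in I$ for almost every $v$, and in $v\in I$ for almost every $u$. We then put

$$\xi_I(u,v)=e_I(u)\,\partial_1\log c(u,v)+e_I(v)\,\partial_2\log c(u,v),\qquad J(I)=\mathrm E\|\xi_I(U_1,U_2)\|^2,$$

with $\xi_I=0$ where $c=0$. Otherwise we put $J(I)=\infty$. For $I=(0,1)$ we omit $I$, so that

$$J=\iint\frac{u(1-u)(\partial_1c)^2+2(u\wedge v-uv)\,\partial_1c\,\partial_2c+v(1-v)(\partial_2c)^2}{c}\,du\,dv .$$

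**Theorem 3.1.**

(i) *For every $n$, $K_n\le 3J/(1-\rho)$.*

(ii) *If $J(I)<\infty$, then $(P_n)$ and $(Q_n^I)$ are mutually contiguous.*

(iii) *If $J(I)<\infty$, then $\lim_{\eta\to0}\limsup_n\sup_\pi\|P_n-Q_n^\pi\|_{TV}=0$, where $\pi$ ranges over partitions of $I$ with cell lengths in $[\eta,3\eta]$.*

(iv) *If the chain is reversible and $J=\infty$, then $\|P_n-Q_n\|_{TV}\to1$.*

**Proposition 3.1.** *Let $Y$ be a stationary non-exploding solution of $dY_t=\mu(Y_t)\,dt+\sigma(Y_t)\,dW_t$ on an open interval, with $\mu$ and $\sigma>0$ locally Hölder continuous. For any $\Delta>0$, the copula of $(Y_0,Y_\Delta)$ has $J(I)<\infty$ whenever $\bar I\subset(0,1)$.*

The global information is finite if, for example, $c$ is positive and continuously differentiable on the closed square. It is infinite for the Ornstein–Uhlenbeck process, as we check in Section 5.1. By part (iv), the localization in part (ii) therefore cannot be dropped.

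We next allow rough copulas. Extend $c$ to a function that is even and 2-periodic in each variable. For $\gamma\in(0,1)$, call $c$ *$\gamma$-smooth* if

$$\int_{[-1,1]^2}\big(\sqrt{c(w+z)}-\sqrt{c(w)}\big)^2\,dw\le C|z|^{2\gamma}\qquad\text{for all }z\in\mathbb R^2. \tag{3.1}$$

A jump along a smooth curve corresponds to $\gamma=1/2$.

**Theorem 3.2.** *If $c$ is $\gamma$-smooth, then $K_n=O\big(n^{(1-\gamma)/(1+\gamma)}(\log n)^3\big)$.*

### 3.2. Lower risk bounds

A *problem* consists of arbitrary sets $\mathcal F_n$ of continuous distribution functions and, for each $F\in\mathcal F_n$, a measurable set $A_{n,F}$ of acceptable decisions. Its *success probability* for a given sample is

$$\sup_{d}\ \inf_{F\in\mathcal F_n}\Pr\nolimits_F(d\in A_{n,F}),$$

where $d$ ranges over randomized decision rules. The choice $A_{n,F}=\{d:\ell(d,F)\le r_n(F)\}$ covers rates, exact constants in probability, and adaptation, for any loss $\ell$. Testing problems are covered as well.

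**Theorem 3.3.**

(i) *Let $J<\infty$. For every problem, the success probability for $X_1,\dots,X_n$ tends to one if and only if that for $n$ i.i.d. observations does. The same holds for convergence to zero.*

(ii) *Let $J(I)<\infty$ and $\varepsilon>0$, and suppose that the quantile functions of the members of $\mathcal F_n$ agree outside $I$. Let $s_n$ be the success probability for $n$ observations of either kind, and $s_n'$ that for $\lceil(1+\varepsilon)n\rceil$ observations of the other kind. Then $s_n\to1$ implies $s_n'\to1$, and $s_n'\to0$ implies $s_n\to0$.*

(iii) *Suppose in addition that the quantile functions agree on a grid in $I$ whose mesh tends to zero. Then a Markov kernel transforms the larger sample in* (ii) *into the smaller one, with total variation error $o(1)$ uniformly over $\mathcal F_n$.*

Part (iii) transfers risks for all bounded losses. Its hypothesis holds when a fixed density is perturbed on short disjoint intervals by functions with integral zero. Lower bounds based on this standard construction, including those of Pinsker and Korostelev type, thus extend to all geometrically mixing diffusions in Proposition 3.1.

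For an integer $\beta\ge1$, let $\mathcal S(\beta,L)$ be the set of densities on $[0,1]$ in the periodic Sobolev class $\int_0^1(f^{(\beta)})^2\le L$. The minimax risk and Pinsker's constant are

$$\mathcal R_n=\inf_{\hat f}\sup_{f\in\mathcal S(\beta,L)}\mathrm E_f\|\hat f-f\|_2^2,\qquad 
P^*=\big((2\beta+1)L\big)^{\frac1{2\beta+1}}\Big(\frac{\beta}{\pi(\beta+1)}\Big)^{\frac{2\beta}{2\beta+1}}.$$

**Theorem 3.4.**

(i) *If $K_n=o(n^{1/(2\beta+1)})$, then $\liminf_n n^{2\beta/(2\beta+1)}\mathcal R_n\ge P^*$. This applies to every $\gamma$-smooth copula with $\gamma>\beta/(\beta+1)$.*

(ii) *If $K_n=o(n)$, then for large $n$*

$$\inf_{\hat F}\sup_F\Pr\nolimits_F\Big(\|\hat F-F\|_\infty\ge\frac1{C\sqrt{n(1+K_n)}}\Big)\ge\frac12 .$$

*In particular, no $\gamma$-smooth copula permits a rate faster than $n^{-1/(1+\gamma)}(\log n)^{-3/2}$.*

## 4. Asymptotic upper bounds for a known copula

Pinsker's bound is attained without using the copula. The following periodic version of the upper bound of Butucea and Neumann (2005) does not need bounded conditional densities.

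**Theorem 4.1.** *We have $\limsup_n n^{2\beta/(2\beta+1)}\mathcal R_n\le P^*$. Hence $\mathcal R_n\sim P^*n^{-2\beta/(2\beta+1)}$ for every $\gamma$-smooth copula with $\gamma>\beta/(\beta+1)$.*

To show that the threshold is sharp, fix $\gamma\in(0,1)$ and consider

$$U_{i+1}=2U_i+\varepsilon_{i+1}\pmod 1, \tag{4.1}$$

where the $\varepsilon_i$ are i.i.d. with density proportional to $(1-64x^2)^{2\gamma-1}$ on $(-1/8,1/8)$. Put $\delta_n=n^{-1/(1+\gamma)}(\log n)^{3/2}$.

**Theorem 4.2.** *The chain* (4.1) *satisfies Assumption 3.1 and its copula is $\gamma$-smooth. There is an estimator $\hat F$ such that, uniformly over all continuous $F$,*

$$\Pr\nolimits_F\big(\|\hat F-F\|_\infty>C\delta_n\big)=O(n^{-2}).$$

*Moreover, for large $n$,*

$$K_n\ge C^{-1}n^{(1-\gamma)/(1+\gamma)}(\log n)^{-3},\qquad \mathcal R_n\le C\delta_n^{2\beta/(\beta+1)}.$$

*The last bound is polynomially smaller than $n^{-2\beta/(2\beta+1)}$ if $\gamma<\beta/(\beta+1)$.*

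We do not determine the exact logarithmic factors or the borderline case $\gamma=\beta/(\beta+1)$.

Some gain is available for every copula whose information is locally infinite on $\Omega=\{(u,v)\in(0,1)^2:u\ne v\}$.

**Proposition 4.1.** *If $\sqrt c\notin W^{1,2}_{\rm loc}(\Omega)$, there are smooth densities $f_n$ on $[0,1]$ with $\|f_n-1\|_\infty=o(n^{-1/2})$ that can be tested consistently against the uniform density from $X_1,\dots,X_n$.*

Such alternatives are indistinguishable from the uniform density with $O(n)$ i.i.d. observations.

## 5. Proofs

### 5.1. Proofs of the results on decoupling

Write $\mathrm{Ent}(g)=\mathrm E g\log g-\mathrm Eg\log \mathrm Eg$. The first lemma uses the familiar representation of the uniform law on a simplex as an image of the uniform law on a sphere.

**Lemma 5.1.** *Let $u_1<\dots<u_N$ be uniform order statistics on $I$. Let $\psi(u_1,\dots,u_N)$ be square integrable, and locally absolutely continuous on almost every coordinate line in the open simplex. With $\nabla_I\psi=\sum_l\partial_l\psi\,e_I(u_l)$,*

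$$\mathrm{Ent}(\psi^2)\le\frac{4|I|}N\,\mathrm E\|\nabla_I\psi\|^2,\qquad \mathrm{var}(\psi)\le\frac{2|I|}N\,\mathrm E\|\nabla_I\psi\|^2 .$$

**Proof.** We may assume that the right-hand sides are finite. The $e_I(u_l)$ are linearly independent, so $\psi\in W^{1,2}_{\rm loc}$.

The normalized spacings can be represented as $x_k=|z_k|^2$, $k=0,\dots,N$, with $z$ uniform on the unit sphere of $\mathbb C^{N+1}$. Put $a_k=|I|\sum_{l>k}\partial_l\psi$ and $\bar a=\sum x_ka_k$. The spherical gradient of $\psi$ has squared length $4\sum x_k(a_k-\bar a)^2$. On the $k$th spacing, $\nabla_I\psi$ equals $(a_k-\bar a)/|I|$, so this squared length is $4|I|\,\|\nabla_I\psi\|^2$.

The sets $\{z_k=0\}$ have codimension two and are removable, so $\psi$ belongs to $W^{1,2}$ of the whole sphere. On $S^d$ one has $\mathrm{Ent}(\psi^2)\le(2/d)\mathrm E|\nabla\psi|^2$ (Mueller and Weissler 1982) and $\mathrm{var}(\psi)\le(1/d)\mathrm E|\nabla\psi|^2$. Take $d=2N+1$. □

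**Proof of Theorem 3.1(i)–(iii).** Let $J(I)<\infty$.

*Step 1: $\xi_I$ is centred.* For $H\in C_c^\infty(I)$ we have $\langle e_I(u),H'\rangle=H(u)$. Let $\chi_\epsilon=\chi(\cdot/\epsilon)$, where $\chi$ is smooth, zero on $[-1,1]$ and one outside $[-2,2]$.

For $u\in\operatorname{supp}H$ and $|u-v|\ge\epsilon$, the distance of $e_I(u)$ from the span of $e_I(v)$ is bounded below. Thus $|\partial_1c|\le C_\epsilon c\|\xi_I\|$ there, and similarly for $\partial_2c$. We may therefore integrate by parts:

$$\iint\chi_\epsilon(u-v)\langle\xi_I,H'\rangle c=-\iint\Big[\chi_\epsilon(u-v)\big(H'(u)+H'(v)\big)+\chi_\epsilon'(u-v)\big(H(u)-H(v)\big)\Big]c .$$

The second term in brackets is bounded uniformly in $\epsilon$ and vanishes for $|u-v|>2\epsilon$. Letting $\epsilon\to0$ gives $\mathrm E\langle\xi_I,H'\rangle=-2\int H'=0$. The functions $H'$ are dense in the subspace in which $\xi_I$ takes its values, so $\mathrm E\xi_I=0$.

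*Step 2: the entropy bound.* Let $\pi=\{I_j\}$ be a partition of $I$, possibly trivial, and let $N_j$ be the number of $U_i$ in $I_j$. Let $\mathcal G$ be generated by the cell memberships, the relative orders within cells and the values outside $I$.

The laws $P_n$ and $Q_n^\pi$ agree on $\mathcal G$. Given $\mathcal G$, the law $Q_n^\pi$ is uniform on a product of simplices, and $L_n=dP_n/dQ_n^\pi$ is proportional to $c_n(u)=\prod_{i<n}c(u_i,u_{i+1})$. Consequently

$$\nabla_{I_j}\sqrt{L_n}=\tfrac12\sqrt{L_n}\,M_j,\qquad M_j=\sum_{i<n}\xi_{I_j}(U_i,U_{i+1}).$$

By Lemma 5.1 and subadditivity of entropy on product spaces, the conditional divergence satisfies

$$k_n:=\mathrm E_P(\log L_n\mid\mathcal G)\le\sum_{j:N_j>0}\frac{|I_j|}{N_j}\,\mathrm E_P\big(\|M_j\|^2\mid\mathcal G\big).$$

For the single cell $(0,1)$ we have $N_1=n$, and Lemma 5.2 below gives (i).

In general, $\xi_{I_j}$ is the orthogonal projection of $\xi_I$ onto the centred functions supported by $I_j$. Let $\Pi_\pi$ be the sum of these projections, and let $E_n=\{N_j\ge n|I_j|/2\text{ for all }j\}\in\mathcal G$. Lemma 5.2 gives

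$$\mathrm E(k_n1_{E_n})\le\frac6{1-\rho}\,\mathrm E\|\Pi_\pi\xi_I\|^2,\qquad P_n(E_n^c)\le\frac{C}{n\min_j|I_j|^2}. \tag{5.1}$$

For each $g\in L_2$, $\|\Pi_\pi g\|\to0$ uniformly as the mesh of $\pi$ tends to zero. Dominated convergence and Pinsker's inequality, applied conditionally on $\mathcal G$, now give (iii).

*Step 3: contiguity.* Take $\pi=\{I\}$ and write $Q=Q_n^I$ and $M=M_1$. By (5.1) and $\mathrm E_P(\log L_n)_-\le1$,

$$\lim_{t\to\infty}\limsup_nP_n(L_n>e^t)=0. \tag{5.2}$$

It remains to prove

$$\lim_{t\to\infty}\limsup_nQ(L_n\le e^{-t})=0. \tag{5.3}$$

For $t>1$ put

$$\alpha=Q(L_n>1/2\mid\mathcal G),\qquad \alpha'=Q(L_n\le e^{-t}\mid\mathcal G),\qquad \psi=\big(\log L_n\vee(-t)\big)\wedge0 .$$

Since $P_n(L_n>1/2\mid\mathcal G)\ge1/2$, the data processing inequality gives $k_n\ge\frac12\log(1/\alpha)-\log2$. Hence $\alpha\ge e^{-2k_n}/4$.

Also, $\mathrm{var}_Q(\psi\mid\mathcal G)\ge\alpha\alpha'(t-\log2)^2$. By Lemma 5.1, for every $x>0$,

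$$(t-\log2)^2\,\mathrm E(\alpha\alpha'1_{E_n})\le\frac4n\mathrm E_Q\big(\|M\|^21\{L_n>e^{-t}\}\big)\le4x+4e^t\,\mathrm E_P\big(\|M\|^2/n-x\big)_+ .$$

By Lemma 5.2, the last expectation converges to $\mathrm E(\|Z\|^2-x)_+$ for a Gaussian element $Z$. By Fernique's theorem this limit is at most $Ce^{-x/C}$. Taking $x=Ct$, we obtain for every $y>0$

$$\limsup_nQ(L_n\le e^{-t})\le\frac Cy+\frac{Ce^{2y}t}{(t-\log2)^2},$$

where the first term accounts for the event $\{k_n>y\}$. Letting $t\to\infty$ and then $y\to\infty$ proves (5.3), and hence (ii). □

**Proof of Theorem 3.1(iv).** Suppose that $\liminf\|P_n-Q_n\|_{TV}<1$. We show that $J<\infty$. For $\varphi\in C_c^\infty(\Omega)$ and $g\in L_2^0$ define

$$Z_n(\varphi)=n^{-1/2}\sum_{i<n}\big(\varphi(U_i,U_{i+1})-\mathrm E\varphi\big),\qquad G_n(g)=n^{-1/2}\sum_{i\le n}g(U_i).$$

Let $S_n(\varphi)$ be $Z_n(\varphi)$ with each $U_i$ replaced by $R_i/n$. The empirical distribution function process of $(U_i)$ converges weakly to a continuous limit (Doukhan *et al.* 1995). A Taylor expansion and the ergodic theorem therefore give the usual linearization

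$$S_n(\varphi)=Z_n(\varphi)+G_n(\Lambda\varphi)+o_P(1),\qquad \Lambda\varphi=\iint\big(e(u)\partial_1\varphi+e(v)\partial_2\varphi\big)c .$$

Under $P_n$, the finite-dimensional laws of $(Z_n,G_n,S_n)$ converge to those of a centred Gaussian process $(Z,G,S)$. By reversibility, $G$ has covariance operator $\Sigma=(1+\mathsf P)(1-\mathsf P)^{-1}$, and

$$\mathrm{cov}(Z(\varphi),G(g))=\langle(1-\mathsf P)^{-1}A\varphi,g\rangle .$$

Here $A:L_2(c)\to L_2^0$ is the bounded operator defined by $\langle A\varphi,g\rangle=\mathrm E[\varphi(U_1,U_2)(g(U_1)+g(U_2))]$.

Under $Q_n$, the pair $(S_n,G_n)$ converges to $(S,G^0)$, where $G^0$ is independent of $S$ and has identity covariance. Total variation is lower semicontinuous, so the laws of $(S,G)$ and $(S,G^0)$ are not singular.

By the Feldman–Hájek theorem, two non-singular centred Gaussian laws are equivalent, and their relative covariance operator is an invertible Hilbert–Schmidt perturbation of the identity. Applied to $G$ and $G^0$, this shows that $\Sigma-1$, and hence $\mathsf P$, is Hilbert–Schmidt. It also follows that the law of $(S,G)$ is equivalent to the product of its marginals. Let $\Pi$ be the orthogonal projection onto the closed span of $G$. A second application shows that its restriction to the closed span of $S$ is Hilbert–Schmidt, with norm $\kappa<1$.

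Now $\Pi S(\varphi)=G(B\varphi)$ with $B=\Lambda+(1+\mathsf P)^{-1}A$. Since $S-\Pi S=Z-\Pi Z$,

$$(1-\kappa^2)\operatorname{var}S(\varphi)\le\operatorname{var}Z(\varphi)\le C\|\varphi\|^2_{L_2(c)} .$$

Thus $B$ extends to a Hilbert–Schmidt operator on $L_2(c)$, and so does $\Lambda+A=B+\mathsf P(1+\mathsf P)^{-1}A$. There is therefore a square integrable $L_2^0$-valued function $\zeta$ with $(\Lambda+A)\varphi=-\mathrm E(\varphi\zeta)$. Pairing with $H'$, for $H\in C_c^\infty(0,1)$, gives

$$H(u)\partial_1c+H(v)\partial_2c=c\,\langle\zeta,H'\rangle$$

in the sense of distributions on $\Omega$.

Choose $H$ equal to one near one coordinate of a given point of $\Omega$ and to zero near the other. This shows that $c\in W^{1,1}_{\rm loc}(\Omega)$ and $|\nabla c|^2/c\in L_{1,\rm loc}(\Omega)$. Hence $\sqrt c\in W^{1,2}_{\rm loc}(\Omega)$, $\xi=\zeta$ almost surely, and $J<\infty$. □

**Proof of Proposition 3.1.** The transition density $p_t(x,y)$ with respect to the stationary law is positive, symmetric and continuous, and solves the backward equation in $(t,x)$; see Itô and McKean (1965, Section 4.11). Let $K$ be a compact interval, $K'$ a compact neighbourhood of it, and $x_0\in K$. The interior Schauder estimate and the parabolic Harnack inequality (Lieberman 1996) give

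$$\|p_\Delta(\cdot,y)\|_{C^2(K')}\le Cp_{2\Delta}(x_0,y)\quad\text{for all }y.$$

By Taylor's formula, a non-negative function $g$ satisfies $(g')^2\le Cg\|g\|_{C^2(K')}$ on $K$. Hence $(\partial_xp_\Delta)^2/p_\Delta\le Cp_{2\Delta}(x_0,y)$ for $x\in K$, and this bound is integrable in $y$ against the stationary law. The stationary density is continuous and positive, so $\int_I\int_0^1(\partial_1c)^2/c\,dv\,du<\infty$. Symmetry gives the same for $\partial_2c$. □

For the Ornstein–Uhlenbeck process with lag correlation $r\in(0,1)$, put $u=\Phi(x)$ and $v=\Phi(y)$. Then $\partial_1\log c=r(y-rx)/((1-r^2)\Phi'(x))$. If $|y-rx|\le1$ and $x$ is sufficiently negative, the squared distance of $e(u)$ from the span of $e(v)$ is $u(1-u/v)\ge u/2$. Thus $J\ge C^{-1}\int_{-\infty}^{-C}\Phi(x)/\Phi'(x)\,dx=\infty$.

**Proof of Theorem 3.2.** We use $b=C_0n^{-1/2}\log n$ and the notion of a regular vector from Lemma 5.3 below. Put

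$$m=\lceil n^{(1-\gamma)/(1+\gamma)}\rceil,\qquad\delta=9b/\sqrt m .$$

For large $n$,

$$b\sqrt m\le1,\qquad 1\le n\delta^{2\gamma}\le Cm(\log n)^2,\qquad\delta^{\gamma-1}\le Cm. \tag{5.4}$$

*Step 1: smoothing.* Let $k(z)=(2\delta)^{-2}e^{-(|z_1|+|z_2|)/\delta}$, $\tilde c=(1-1/n)c+1/n$ and $p=k*\tilde c$. Then $p$ is a continuously differentiable copula density with $1/n\le p\le C\delta^{-2}$. Define

$$s(w)=\min_a\int_{\mathbb R^2} k(w-z)\big(\sqrt{\tilde c(z)}-a\big)^2dz,\qquad \Gamma(w)=\sup_{|z|_\infty\le\delta}|\nabla\log p(w+z)| .$$

We have $s\le p$, and the minimizing $a$ is at most $\sqrt{p(w)}$. Writing $\nabla p(w)=\int\nabla k(w-z)(\tilde c(z)-a^2)\,dz$ and using Cauchy–Schwarz, we get $|\nabla p|^2\le8\delta^{-2}sp$. Shifts with $|z|_\infty\le\delta$ change $k$, and hence $p$ and $s$, by a factor of at most $e^2$. Therefore

$$\Gamma^2\le C\delta^{-2}s/p\le C\delta^{-2}.$$

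Both $s(w)$ and $(\sqrt{p(w)}-\sqrt{\tilde c(w)})^2$ are at most $\int k(w-z)(\sqrt{\tilde c(z)}-\sqrt{\tilde c(w)})^2dz$. Since $\sqrt{\tilde c}$ is a 1-Lipschitz function of $\sqrt c$, condition (3.1) bounds the integral of this expression by $C\delta^{2\gamma}$. Using also $c\le2p+2(\sqrt c-\sqrt p)^2$, we obtain on the unit square

$$\int(\sqrt c-\sqrt p)^2\le C\delta^{2\gamma},\qquad\int(c+p)\Gamma^2\le C\delta^{2\gamma-2}. \tag{5.5}$$

By Besov embedding, (3.1) implies $c\in L_r$ for some $r>1$. Apply the inequality $x\log x-x+1\le C(\sqrt x-1)^2(1+\log_+x)$ with $x=c/p$. The set $\{c>n^{C'}\}$ contributes $O(1/n)$ if $C'$ is large, so

$$\int c\log(c/p)\le C\delta^{2\gamma}\log n. \tag{5.6}$$

*Step 2: reduction to monotone deformations.* Divide $[0,1]$ into $m$ equal cells and let $N$ be the vector of cell counts of $U$. Redraw each $U_i$ independently and uniformly in its cell to obtain $\tilde U_i$, and put $V_i=\tilde U_{(R_i)}$. Let $\mu(N)$ be the multinomial probability of $N$ under equal cell probabilities. Let $\lambda$ be the law of the ranks under the density $p_n(u)=\prod_{i<n}p(u_i,u_{i+1})$.

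On the set where the ranks equal $r$, the law $Q_n$ has density $n!P_n(R=r)$. Non-negativity of the divergence between the two rank laws gives $K_n\le\mathrm E\log[c_n(U)/(n!\lambda(R))]$.

The number $n!\lambda(r)$ is the mean of $p_n$ at uniform order statistics arranged according to $r$. Retaining only configurations with counts $N$ gives $n!\lambda(R)\ge\mu(N)\mathrm E(p_n(V)\mid U)$. By Jensen's inequality,

$$K_n\le\mathrm E\log\frac1{\mu(N)}+n\int c\log\frac cp+\mathrm E\log\frac{p_n(U)}{p_n(V)}. \tag{5.7}$$

The mixing coefficients of $\tilde U$ do not exceed those of $U$, so both vectors are regular with probability $1-O(n^{-3})$. The two random logarithms in (5.7) are always $O(n\log n)$, so the exceptional event is negligible.

For regular $U$ we have $|N_j-n/m|\le3nb/\sqrt m$. The standard lower bound for the probability of a type then gives

$$\log\frac1{\mu(N)}\le m\log(n+1)+\sum_j\frac{(N_j-n/m)^2}{n/m}\le Cm(\log n)^2 .$$

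Let $T$ be the map from Lemma 5.3 with $TU_i=V_i$. The cell counts of $U$ and $V$ agree, so no $V_i$ lies strictly between $j/m$ and $T(j/m)$. By regularity, $|T(j/m)-j/m|\le b^2$. Hence $T$ belongs to the deterministic class $\mathcal T$ of increasing bijections of $[0,1]$ that satisfy (5.11) and $|T-\mathrm{id}|\le\delta$.

Put $h_T(u,v)=\log p(u,v)-\log p(Tu,Tv)$. In view of (5.4), (5.6) and (5.7), it suffices to prove

$$\mathrm E\sup_{T\in\mathcal T}\sum_{i<n}h_T(U_i,U_{i+1})\le Cm(\log n)^3. \tag{5.8}$$

Let $\ell$ be the largest integer with $2^{-\ell}\ge b^2$.

*Step 3: the mean.* We have $|h_T|\le\sqrt2\,\delta\Gamma\le C$, and so $h_T\le1-e^{-h_T}+Ch_T^2$. By (5.5) and Cauchy–Schwarz, both $\int ch_T^2$ and $\int|c-p|\,|1-e^{-h_T}|$ are at most $C\delta^{2\gamma}$.

Let $\eta$ be the signed measure $\eta(I)=|T^{-1}I|-|I|$. Since $p$ has uniform marginals,

$$\int ch_T\le1-\iint p(Tu,Tv)\,du\,dv+C\delta^{2\gamma}=-\int p\,d(\eta\otimes\eta)+C\delta^{2\gamma}.$$

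Let $\eta_j$ have constant density, and the same mass as $\eta$, on each dyadic interval of length $2^{-j}$. Then $\eta_0=0$. For $j\le\ell$, (5.11) bounds the density of $\eta_j$ by $Cb2^{j/2}$ and the primitive of $\eta_j-\eta_{j-1}$ by $Cb2^{-j/2}$. Write

$$\eta_j\otimes\eta_j-\eta_{j-1}\otimes\eta_{j-1}=(\eta_j-\eta_{j-1})\otimes\eta_j+\eta_{j-1}\otimes(\eta_j-\eta_{j-1}).$$

One integration by parts bounds the integral of $p$ against each summand by $Cb^2\int|\nabla p|$ in absolute value.

On each dyadic square of side $2^{-\ell}$, the remainder $\eta\otimes\eta-\eta_\ell\otimes\eta_\ell$ has mass zero and total variation at most $C$ times the area. Since $2^{-\ell}\le\delta$, the oscillation of $p$ on the square is at most $Cb^2p(w)\Gamma(w)$ for each of its points $w$. The remainder therefore contributes at most $Cb^2\int p\Gamma$.

As $\int|\nabla p|\le\int p\Gamma\le C\delta^{\gamma-1}$, we conclude that

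$$n\sup_T\int ch_T\le Cn\delta^{2\gamma}+Cnb^2\delta^{\gamma-1}\log n\le Cm(\log n)^3 .$$

*Step 4: the fluctuations.* Split the indices into $d=\lceil C\log n\rceil$ residue classes. By the coupling lemma of Berbee (1979), the pairs in each class can be replaced by i.i.d. pairs, except with probability $O(n^{-4})$. Since $h_T$ is bounded, this changes the expected supremum by $o(1)$.

Consider, then, $n_0\le n/d+1$ i.i.d. pairs $W_i=(Y_i,Y_i')$ with density $c$, and write $D=T-\mathrm{id}$. For $T,\tilde T\in\mathcal T$,

$$|h_T(W_i)-h_{\tilde T}(W_i)|^2\le\Gamma(W_i)^2\big(|(D-\tilde D)(Y_i)|^2+|(D-\tilde D)(Y_i')|^2\big).$$

Gaussian symmetrization and the Sudakov–Fernique comparison (Giné and Nickl 2016) give, with independent standard normal $g_i,g_i'$,

$$\mathrm E\sup_T\sum_i\big(h_T(W_i)-\mathrm Eh_T\big)\le C\,\mathrm E\sup_T\sum_i\Gamma(W_i)\big(g_iD(Y_i)+g_i'D(Y_i')\big).$$

Let $D_j$ be the step function that agrees with $D$ at the left endpoints of the dyadic intervals of length $2^{-j}$. Then $D_0=0$, and (5.12) gives $|D_j-D_{j-1}|\le Cb2^{-j/2}$ for $j\le\ell$ and $|D-D_\ell|\le Cb^2$. For the first coordinate, level $j$ contributes at most

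$$Cb2^{-j/2}\sum_{I}\mathrm E\Big|\sum_ig_i\Gamma(W_i)1\{Y_i\in I\}\Big|\le Cb\sqrt{n_0\,\mathrm E\Gamma^2},$$

where $I$ runs through these $2^j$ intervals. The remainder contributes at most $Cb^2n_0\mathrm E\Gamma$. The second coordinate is treated in the same way.

Summing over levels and residue classes gives

$$Cd\,\delta^{\gamma-1}\big(\ell b\sqrt{n_0}+b^2n_0\big)\le Cm(\log n)^{5/2}.$$

Together with Step 3, this proves (5.8). □

### 5.2. Proofs of the lower risk bounds

**Proof of Theorem 3.3.** Let $\pi$ be a partition of $I$ at whose endpoints $F^{-1}$ is known, with cell lengths bounded below. Since $F^{-1}$ is strictly increasing, the cell of every observation is known.

The image of $Q_n^\pi$ under $F^{-1}$ can be generated from i.i.d. data as follows. Simulate $U$, and apply the known $F^{-1}$ to the values outside $I$. Fill each cell with the required number of data points from that cell, arranged in the simulated order.

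Conversely, suppose that we are given a sample of this rearranged type. Simulate $n$ i.i.d. uniform variables and apply $F^{-1}$ to those outside $I$. Replace the others by data points drawn without replacement from the corresponding cells. The result is an i.i.d. sample from $F$.

Either construction fails only if some cell contains too few data points. With $\lceil(1+\varepsilon)n\rceil$ data points, this has probability $o(1)$, independently of $F$. For the single cell $(0,1)$, $n$ data points always suffice.

For $\pi=\{I\}$ and every event $A$,

$$P_n(A)\le e^tQ_n^I(A)+P_n(L_n>e^t),\qquad Q_n^I(A)\le e^tP_n(A)+Q_n^I(L_n\le e^{-t}).$$

These inequalities persist under $F^{-1}$ and under randomization. Apply them to the events of success and failure, and use (5.2) and (5.3). This proves (i) and (ii).

For (iii), extract from the grid a partition with cell lengths in $[\eta,3\eta]$, apply Theorem 3.1(iii), and let $\eta$ tend to zero sufficiently slowly. □

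**Proof of Theorem 3.4.** We use the block priors of Golubev and Nussbaum (1990), also used by Butucea and Neumann (2005). Let $\phi_1,\dots,\phi_s$ be bounded orthonormal functions on $[0,1]$ with integral zero, extended by zero. Let $q=o(n)$, and let $\theta_1,\dots,\theta_q$ be i.i.d. with a compactly supported law $\nu$ on $\mathbb R^s$. For large $n$,

$$f_\theta(x)=1+\sqrt{q/n}\,\sum_{k=1}^q\sum_{j=1}^s\theta_{kj}\phi_j(qx-k+1)$$

is a density. Let $r(\nu)$ be the quadratic Bayes risk for one observation from $\mathcal N(\theta_1,\mathrm{Id})$. We claim that for every $\epsilon>0$ there is $\kappa>0$, not depending on $q$, such that for large $n$ every estimator based on the chain satisfies

$$\Pr\Big(\sum_k|\hat\theta_k-\theta_k|^2\le q\,(r(\nu)-\epsilon)\Big)\le\frac{K_n+\log4}{\kappa q}. \tag{5.9}$$

By projection, we may assume that the $\hat\theta_k$ lie in the convex hull of the support of $\nu$. Denote the event in (5.9) by $A$.

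First suppose that we observe a Poisson process with intensity $(1+\epsilon')nf_\theta$. After rescaling, the $q$ blocks together with their parameters are i.i.d. Each block is locally asymptotically normal with information $(1+\epsilon')\mathrm{Id}$, because $n/q\to\infty$. Its Bayes risk therefore exceeds $r(\nu)-\epsilon/3$ for small $\epsilon'$ and large $n$.

Given the data, the losses $|\hat\theta_k-\theta_k|^2$ are independent and bounded, with means at least the posterior variances. These variances are themselves bounded and i.i.d. Two applications of Hoeffding's inequality give $\Pr(A)\le2e^{-\kappa q}$.

The Poisson process has at least $n$ points except with probability $e^{-n/C}$. Hence $\Pr_Q(A)\le3e^{-\kappa q}$ for the rearranged i.i.d. sample. The two joint laws of parameter and sample have divergence at most $K_n$, so the variational formula for divergence gives

$$\kappa q\Pr\nolimits_P(A)\le K_n+\log\big(1+e^{\kappa q}\Pr\nolimits_Q(A)\big).$$

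This proves (5.9).

(i) Let $\phi_j$ be the eigenfunctions of the form $\int(\phi^{(\beta)})^2$ on functions with integral zero whose derivatives of orders $0,\dots,\beta-1$ vanish at both endpoints. The eigenvalues satisfy $\lambda_j\sim(\pi j)^{2\beta}$. Without the integral constraint this is classical (see Butucea and Neumann 2005, Section 5.2), and one linear constraint preserves it by interlacing.

Define $w$ by

$$w^{2\beta+1}=\pi L(\beta+1)(2\beta+1)/\beta, \tag{5.10}$$

so that $P^*=w\beta/(\pi(\beta+1))$. For $w'<w$ and $\tau>0$, put $\sigma_j^2=((w'/(\pi\tau j))^\beta-1)_+$, and let $s$ be the number of non-zero terms. As $\tau\to0$, Riemann sums give

$$\tau^{2\beta+1}\sum_j\lambda_j\sigma_j^2\to(w'/w)^{2\beta+1}L<L,\qquad \tau\sum_j\frac{\sigma_j^2}{1+\sigma_j^2}\to\frac{w'}wP^* .$$

Choose $w'$ close to $w$, then $\tau$ small, and then $\nu$ as $\bigotimes_j\mathcal N(0,\sigma_j^2)$ conditioned on a large cube. This makes $\tau r(\nu)$ arbitrarily close to $P^*$, while $\tau^{2\beta+1}\sum_j\lambda_j\mathrm E\theta_{1j}^2<L$.

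Take $q=\lfloor\tau n^{1/(2\beta+1)}\rfloor$. Since $\|f_\theta^{(\beta)}\|_2^2=n^{-1}q^{2\beta}\sum_{k,j}\lambda_j\theta_{kj}^2$, we have $f_\theta\in\mathcal S(\beta,L)$ with probability tending to one. By Bessel's inequality, any $\hat f$ defines an estimator $\hat\theta$ with $\|\hat f-f_\theta\|_2^2\ge n^{-1}\sum_k|\hat\theta_k-\theta_k|^2$. As $K_n=o(q)$, (5.9) gives $\mathcal R_n\ge(1-o(1))(q/n)(r(\nu)-\epsilon)$, which proves (i).

(ii) Take $s=1$, $\phi_1=1_{[0,1/2)}-1_{[1/2,1]}$, $\nu$ uniform on $\{-1,1\}$, $\epsilon=r(\nu)/2$ and $q=\lceil2(K_n+\log4)/\kappa\rceil$. At the midpoint $x_k$ of block $k$ we have $F_\theta(x_k)-x_k=\theta_k/(2\sqrt{nq})$. By (5.9), $4nq\|\hat F-F_\theta\|_\infty^2\ge r(\nu)/2$ with probability at least $1/2$. □

### 5.3. Proofs of the upper risk bounds

**Proof of Theorem 4.1.** Multiply the $j$th empirical Fourier coefficient by $(1-|2\pi jh|^\beta)_+$, where $h=w^{-1}n^{-1/(2\beta+1)}$ and $w$ is given by (5.10). The squared bias and the diagonal variance terms sum to at most

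$$Lh^{2\beta}+\frac{2\beta^2+o(1)}{\pi(\beta+1)(2\beta+1)nh}=(P^*+o(1))\,n^{-2\beta/(2\beta+1)} .$$

Let $c^{(k)}$ be the density of $(U_1,U_{k+1})$ and put $g_j=\exp(2\pi\mathrm ijF^{-1})$. The remaining terms are at most $(2/n)\sum_{k\ge1}\sum_{|j|\le1/h}|v_{jk}|$, where

$$v_{jk}=\iint g_j(u)\overline{g_j(v)}\,\big(c^{(k)}(u,v)-1\big)\,du\,dv,\qquad|v_{jk}|\le2\beta(k).$$

The densities in $\mathcal S(\beta,L)$ are uniformly bounded, and Parseval's identity gives $\sum_j|\langle g_j,a\rangle|^2\le\|f\|_\infty\|a\|_2^2$ for $a\in L_2$. Approximating $c^{(k)}-1$ in $L_1$ by finite sums of products of bounded functions shows that $h\sum_{|j|\le1/h}|v_{jk}|\to0$ for each $k$, uniformly in $f$. By dominated convergence in $k$, the remaining terms are $o(1/(nh))$. □

**Proof of Theorem 4.2.** *Properties of the chain.* Let $g$ be the periodized noise density, so that $c(u,v)=g(v-2u)$. Separating the points within distance $2|z|$ of the edges of its support gives

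$$\|\sqrt{g(\cdot+z)}-\sqrt g\|_2^2\le C|z|^{2\gamma}+Cz^2\int_{|z|}^\infty x^{2\gamma-3}dx\le C|z|^{2\gamma}.$$

Shifting one variable of $c$ at a time, and integrating first over the other, yields (3.1).

In the Fourier basis, $\rho=\sup_{j\ne0}|\hat g(j)|<1$. The variable $U_{k+1}$ is the sum modulo one of $2^{k-1}\varepsilon_2$ and a function of $U_1$ and the other innovations. The density of $2^{k-1}\varepsilon_2$ modulo one is within $C2^{-\gamma k}$ of the uniform density in $L_1$, because $\|g(\cdot+z)-g\|_1\le C|z|^\gamma$. Thus Assumption 3.1 holds.

*The estimator.* For each permutation choose, if possible, a regular vector $\hat u$ with these ranks such that

$$\hat u_{i+1}-2\hat u_i\in[-1/8,1/8]\pmod1,\qquad i<n.$$

Use the vector that belongs to the observed ranks, and put $\hat F(x)=\max\{\hat u_i:X_i\le x\}$, with $\max\emptyset=0$. If no such vector exists, put $\hat F=0$.

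Divide $[0,1]$ into $m=\lceil b^2/\delta_n^2\rceil$ equal cells. Since $b\sqrt m\to0$, a regular $U$ visits each cell at least $n/(2m)$ times before time $n$, for large $n$. By the strong Markov property, the innovations that follow successive visits to a given cell are i.i.d. Each lies within $\delta_n$ of a specified edge $\pm1/8$ with probability at least $\delta_n^{2\gamma}/C$, and

$$(n/m)\,\delta_n^{2\gamma}\ge C^{-1}(\log n)^{1+3\gamma}.$$

Hence, with probability $1-O(n^{-2})$, the vector $U$ is regular and every cell has, for each edge, a visit before time $n$ followed by such an innovation. We work on this event.

The vector $\hat u$ exists, since $U$ itself qualifies. By Lemma 5.3, $\hat u_i=U_i+D(U_i)$, where $|D|\le8b$ and $D$ oscillates by at most $8\delta_n$ on each cell. As $b\to0$, no wrap-around occurs, and the constraints read

$$|\varepsilon_{i+1}+D(U_{i+1})-2D(U_i)|\le1/8 .$$

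Let $M=\max_iD(U_i)$. In the cell where this maximum is attained, choose $U_j$ with $\varepsilon_{j+1}\le-1/8+\delta_n$. Then

$$2(M-8\delta_n)\le2D(U_j)\le\delta_n+D(U_{j+1})\le\delta_n+M,$$

so $M\le17\delta_n$. The other edge gives $\min_iD(U_i)\ge-17\delta_n$. All spacings of a regular vector are at most $b^2\le\delta_n$, and therefore $\|\hat F-F\|_\infty\le18\delta_n$.

*Consequences.* Theorem 3.2 gives $K_n=o(n)$, so the lower bound on $K_n$ follows from Theorem 3.4(ii).

From a countable dense subset of $\mathcal S(\beta,L)$, choose $\hat f$ whose distribution function minimizes the supremum distance to $\hat F$ up to $\delta_n$. The primitive $H(x)=\int_0^x(\hat f-f)$ is periodic, and $\|H\|_\infty\le C\delta_n$ on the above event. Hölder's inequality for Fourier coefficients gives

$$\|\hat f-f\|_2\le\|H\|_2^{\beta/(\beta+1)}\|H^{(\beta+1)}\|_2^{1/(\beta+1)}\le C\delta_n^{\beta/(\beta+1)}.$$

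The exceptional event contributes $O(n^{-2})$ to the risk. □

**Proof of Proposition 4.1.** We use the dual description of Fisher information from Huber (1981). Suppose that, on every open rectangle with closure in $\Omega$, both $|\mathrm E\partial_1\varphi|$ and $|\mathrm E\partial_2\varphi|$ were bounded by a multiple of $\|\varphi\|_{L_2(c)}$ for all test functions $\varphi$. The Riesz representation theorem would then give $\sqrt c\in W^{1,2}_{\rm loc}(\Omega)$. So one of these bounds, say the first, fails on some rectangle $I\times I'$.

Choose $H\in C_c^\infty(0,1)$ equal to one on $I$ and to zero on $I'$, and let $F^{-1}=\mathrm{id}+tn^{-1/2}H$. Compared with the uniform case, the mean of $n^{-1/2}\sum_{i<n}\varphi(X_i,X_{i+1})$ changes by $t\,\mathrm E\partial_1\varphi+o(1)$. By Lemma 5.2, its variance is at most $C\|\varphi\|^2_{L_2(c)}+o(1)$ in both cases.

For every $t>0$, Chebyshev's inequality and a suitable $\varphi$ thus give a test with arbitrarily small limiting error probabilities. A diagonal choice with $t=t_n\to0$ completes the proof. □

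### 5.4. Two lemmas under mixing

Both lemmas rest on standard arguments.

**Lemma 5.2.** *Let $\zeta(U_1,U_2)$ be centred and square integrable, with values in a separable Hilbert space, and let $M=\sum_{i<n}\zeta(U_i,U_{i+1})$. Then*

$$\mathrm E\|M\|^2\le\frac{3n}{1-\rho}\,\mathrm E\|\zeta\|^2 .$$

*Moreover, $M/\sqrt n$ converges in law to a centred Gaussian element $Z$, and $\mathrm E\|M\|^2/n\to\mathrm E\|Z\|^2$.*

**Proof.** By the Markov property, the covariance at lag $k\ge1$ is at most $\rho^{k-1}\mathrm E\|\zeta\|^2$ in absolute value. This gives the inequality. For finite-dimensional projections, the remaining assertions follow from summability of the covariances and the central limit theorem for geometrically $\rho$-mixing sequences with finite variance (Ibragimov 1975). The inequality controls the complementary projections uniformly in $n$. □

Let $b=C_0n^{-1/2}\log n$. Call $u\in(0,1)^n$ *regular* if its coordinates are distinct and

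$$\Big|\sqrt{\#\{i:u_i\in I\}/n}-\sqrt{|I|}\Big|\le b\quad\text{for every interval }I\subseteq[0,1].$$

**Lemma 5.3.** *If $C_0$ is large enough, then $n$ consecutive terms of any stationary sequence with uniform marginals, no ties and mixing coefficients at most $\beta(k)$ form a regular vector with probability $1-O(n^{-3})$.*

*If $u$ and $u'$ are regular and have the same ranks, there is an increasing bijection $T$ of $[0,1]$ with $Tu_i=u_i'$ and*

$$\big|\sqrt{|TI|}-\sqrt{|I|}\big|\le2b\quad\text{for every interval }I. \tag{5.11}$$

*For any $T$ satisfying* (5.11)*, the displacement $D=T-\mathrm{id}$ satisfies*

$$|D(x)-D(y)|\le4b\sqrt{|x-y|}+4b^2. \tag{5.12}$$

**Proof.** Split the indices into $\lceil C\log n\rceil$ residue classes, and couple each class with an i.i.d. sequence by Berbee's lemma. Apply Bernstein's inequality to each class and each interval with endpoints in $n^{-1}\mathbb Z$, and sum over the classes. With probability $1-O(n^{-3})$,

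$$\big|\#\{i:u_i\in I\}-n|I|\big|\le C\big(\sqrt{n|I|}\,\log n+(\log n)^2\big)$$

for all these intervals, and by rounding for all intervals. This implies regularity.

For $T$, take the piecewise linear interpolation. The number of $u_i'$ in $TI$ equals the number of $u_i$ in $I$, which gives (5.11). Squaring gives (5.12). □
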